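# The Largest Boundary Complexity of Deep ReLU Classifiers with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a great circle can cross the decision boundary of a ReLU classifier whose weights are centered Gaussian and whose biases are arbitrary but independent of the weights. For depth $L\ge3$ and equal hidden widths $p$, the supremum over biases of the expected number of crossings is
$$\big((1+o(1))\,4p/\pi^3\big)^{\frac12\lfloor (L-1)/2\rfloor},$$
up to a factor $O(\log^4p)$. The $o(1)$ is as $p\to\infty$, and both errors are uniform in depth. The optimal growth per layer is therefore asymptotic to $(4p/\pi^3)^{1/4}$, whereas zero biases give fewer than two crossings in total. Our construction also shows that Li's generator-energy estimate of the crossing rate does not extend to asymmetric biases. Arbitrarily small nonpositive biases can make its relative error exponentially large in $p$, even when $L/p\to0$. The construction uses biases of widely separated magnitudes, and we prove that such separation is necessary for polynomial growth per layer.

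## 1 Introduction

Depth lets a ReLU network fold its input repeatedly. With designed weights, each layer of width $p$ can multiply the number of oscillations along a curve by about $p$ [12, 16]. Standard random networks do not behave this way [7]. Li [10] recently quantified the difference for the decision boundary itself, by counting how often a great circle crosses it. For centered Gaussian weights and biases, the expected count is estimated from the ratio of the expected zonotope generator energy $\Gamma_L$ to the output variance $q^{(L)}$. To first order in $1/p$, the relative error is $O(L/p)$. The estimate never exceeds two crossings, which is the count for a hyperplane through the origin.

That analysis uses the symmetry of the biases about zero. Its results on the generator energy use nothing else about them [10, Remark C.1]. This work asks how much boundary complexity is available when the Gaussian weights are kept and the biases are left free. The biases must be fixed before the weights are drawn, so they cannot be fitted to a particular network.

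The answer is, up to an explicit constant, the fourth root of the growth available to designed weights. Two kinds of layer attain it together. A *ladder* has biases of widely separated magnitudes. As the norm of its input increases, its units switch on one at a time, and a Gaussian readout changes sign about $2\pi^{-3/2}\sqrt p$ times. A *gate* keeps one unit alive and converts each sign change into a new sweep of the norm. A pair of layers thus multiplies the count by about $2\pi^{-3/2}\sqrt p$.

Most of the paper proves that no choice of biases has a better growth rate, including the constant. We follow the direction and the norm of the hidden features separately. Only the conversion of radial motion into angular motion can gain a power of $p$, and one contribution to the derivative cannot make this conversion in two consecutive layers.

## 2 Related work

The closest work is Li [10], whose network, observable and estimate we use. Özkan and Hirsch [13] give conditional Kac–Rice formulas for the kinks of finite networks, and Di Lillo et al. [3] show that the expected boundary volume of an infinitely wide ReLU network does not grow with depth. Both use centered Gaussian parameters. Chen et al. [1] relate the roots of shallow random networks to random walks and conjecture one expected knot per neuron under symmetric distributions. Sign symmetry also underlies the Jacobian analysis of Hanin and Nica [6]. Price et al. [15] study a constant negative shift of the ReLU and show that it destabilizes the infinite-width variance recursion.

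Hanin and Rolnick [7] allow asymmetric biases. Their bounds require control of the bias densities and the gradients, and Goujon et al. [5] assume bounds on knot densities and derivatives. Our upper bound makes no assumption on the law of the biases and does not depend on the weight variances.

Exponentially many linear regions arise from structured initializations [11], and their growth has been studied for randomly perturbed tent maps [14]. In those models the weights do the folding. Williams et al. [18] keep random weights but learn the biases after seeing them. Here the weights are i.i.d. within each layer and the biases are independent of them.

Several tools are borrowed. Composing folds is the method of [12, 16]. Separating scales so that terms enter one at a time is the device of Viro's patchworking [17]. The expression of expected zeros as the length of a spherical curve is in Edelman and Kostlan [4]. Jindal et al. [8] prove a square-root law for Gaussian sparse polynomials with freely chosen exponents, an analogue of our bound for one ladder. Lemma B.1(a) is an analogue of Nazarov's bound on the Gaussian perimeter of polytopes, presented in [9].

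## 3 Boundary complexity with arbitrary biases

**Networks.** Let $h^{(0)}=\boldsymbol x\in\mathbb R^{p_0}$ with $p_0\ge2$, and set
$$h^{(l)}=\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)^+\in\mathbb R^p\quad(1\le l\le L-1),\qquad f=W^{(L)}h^{(L-1)}+b^{(L)}\in\mathbb R^2 .$$
The weights are independent, and those of layer $l$ are $\mathcal N(0,\sigma_l^2/\text{fan-in})$ with $\sigma_l>0$. The biases $b$ are deterministic. Upper bounds extend by conditioning to random biases independent of the weights.

**Crossings.** Put $g=f_1-f_2$, and let $\gamma$ be a great circle of radius $R$, parametrized by arc length $s$. As in [10], a crossing is an isolated zero of $g\circ\gamma$ at which the sign changes. Let $N$ be the number of crossings, and define
$$M(L,p):=\sup_b\mathbb E[N],\qquad k:=\Big\lfloor\frac{L-1}{2}\Big\rfloor .$$
By positive homogeneity, a change of $R$ or of the $\sigma_l$ can be absorbed into the biases. Hence $M(L,p)$ is the same for all weight variances, including He's choice $\sigma_l^2=2$.

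**Theorem 3.1 (Largest crossing count).** *There are an absolute constant $C$ and a sequence $\eta_p\to0$ such that, for all $p\ge2$ and $L\ge3$,*
$$\Big(e^{-\eta_p}\frac{4p}{\pi^3}\Big)^{k/2}\le M(L,p)\le C(\log p)^4\Big(e^{\eta_p}\frac{4p}{\pi^3}\Big)^{k/2}.\tag{1}$$
*The lower bound holds already for the supremum over nonpositive biases.*

At fixed depth this gives $M(L,p)=p^{k/2+o(1)}$, so the exponent increases only at every second layer. As $L\to\infty$, the upper and lower limits of $M(L,p)^{1/L}$ are both $(1+o(1))(4p/\pi^3)^{1/4}$.

**The generator-energy estimate.** Let $Z_L$ be the generator energy of [10, (9)] at a point of $\gamma$. It is a function of the weights and of the activation pattern at that point. Write $\Gamma_L=\mathbb E[Z_L]$ and $q^{(L)}=\operatorname{Var}f_1$. The estimate of [10, (19)] and its relative error are
$$\rho_L=\frac1{2\pi}\sqrt{\frac{\Gamma_L}{(1+1/\pi)\,p_0\,q^{(L)}}},\qquad \delta=\frac{\mathbb E[N]}{2\pi R\rho_L}-1 .$$
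At zero bias, $2\pi R\rho_L=2$ and $1+\delta=(1-(1+p)2^{-p})^{L-1}$ [10, Theorem 3.4].

**Theorem 3.2 (Failure near zero bias).** *Fix $p\ge2$, $L\ge3$, $p_0$, $R$ and the weight variances. There are biases $b(\varepsilon)$, with all entries in $[-\varepsilon,0]$, such that the following hold as $\varepsilon\to0$.*

*(a) $\Gamma_L$, $\operatorname{Var}(Z_L)$ and $q^{(L)}$ tend to their zero-bias values, so $2\pi R\rho_L\to2$.*

*(b) $\liminf\mathbb E[N]\ge2^{-p}\big(e^{-\eta_p}4p/\pi^3\big)^{k/2}$.*

*In particular, if $L=\lceil5p/\log_2p\rceil$ and $p$ is large, then $\delta\ge2^{p/5}$ for all sufficiently small $\varepsilon$.*

For this depth $L/p\to0$. This is the regime in which $Z_L$ concentrates and the zero-bias error is exponentially small. The lower bound in (b) comes from an event of probability about $2^{1-p}$.

Both constructions use biases of very different sizes. The next result shows that a growth factor $p^{c}$ per layer requires a ratio of at least $\exp(\Omega(p^{c/2}))$ between them.

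**Theorem 3.3 (Bounded range of biases).** *Let $p\ge2$ and $H\ge1$. If, in each hidden layer, the moduli of the nonzero biases lie within a factor $H$ of each other, then*
$$\mathbb E[N]\le(C\log(Hp))^{2L}$$
*for an absolute constant $C$.*

## 4 Derivation

This section proves the lower bounds and outlines the upper bounds. The upper bounds are proved in Appendices B–D.

**A random walk.** Let $w_i,z_i$ be independent standard Gaussians and put $S_j=\sum_{i\le j}w_iz_i^+$. Let $X$ count the indices $j\le p$ with $S_{j-1}S_j<0$. Write $Y_n=\|(z_1^+,\dots,z_n^+)\|$. Then
$$\vartheta_n:=\mathbb E\Big[\arctan\frac{z_{n+1}^+}{Y_n};\ Y_n>0\Big]=\frac{1+o(1)}{\sqrt{\pi n}}.\tag{2}$$
Indeed, $\mathbb Ez_1^+=(2\pi)^{-1/2}$ and $Y_n^2/n\to1/2$ almost surely, so Fatou's lemma gives the lower bound. For the upper bound use $\arctan u\le u$, and note that $\Pr(Y_n^2<(1/2-\epsilon)n)=O(1/n)$ for each fixed $\epsilon>0$.

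Given $z$ with $Y_{j-1}>0$, the variables $S_{j-1}$ and $S_j$ are Gaussian projections of two vectors at angle $\arctan(z_j^+/Y_{j-1})$. They have opposite signs with probability equal to this angle divided by $\pi$. Therefore
$$\mathbb E[X]=\frac1\pi\sum_{n=1}^{p-1}\vartheta_n=(1+o(1))\sqrt{4p/\pi^3},\tag{3}$$
and $\mathbb E[X]>0$ for $p\ge2$.

**Gates and ladders.** For $1\le m\le k$ and $0\le j\le p$, set
$$t_{m,j}=\varepsilon^{2(p+1)m-2j}.$$
Thus $t_{1,p}=\varepsilon^2$, $t_{m,j-1}=\varepsilon^2t_{m,j}$ and $t_{m+1,p}=\varepsilon^2t_{m,0}$. The hidden layers are, in order, gate 1, ladder 1, ..., gate $k$, ladder $k$. Their biases are as follows.

- Unit $i$ of ladder $m$ has bias $-\varepsilon t_{m,i}$.
- Gates $2,\dots,k$ have bias vector $(0,-\varepsilon,\dots,-\varepsilon)$.
- Gate 1 has bias vector $(0,-B,\dots,-B)$, with $B=1/\varepsilon$ for Theorem 3.1 and $B=\varepsilon$ for Theorem 3.2.

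The output biases are zero. If $L$ is even, we insert one zero-bias layer after gate 1.

Suppose gate $m$ outputs $te_1$ with $t\ge0$. The first pre-activation of the next gate, or $g$ if $m=k$, is then
$$F_m(t)=\sum_{i=1}^pw_i\,(tz_i-\varepsilon t_{m,i})^+ .$$
Here $z$ is the first column of the ladder's weight matrix, and $w$ is the row that reads the ladder. For even $L$ and $m=1$ we have instead $z=W^{(3)}(W^{(2)}e_1)^+$. In that case we condition on $W^{(2)}$ and restrict to the event $(W^{(2)}e_1)^+\ne0$, which has probability $1-2^{-p}$.

In all cases the pairs $(w,z)$ of different ladders are independent, and each consists of two independent isotropic Gaussian vectors. As $\varepsilon\to0$,
$$\frac{F_m(t_{m,j})}{t_{m,j}}=\sum_iw_i\big(z_i-\varepsilon^{1+2(j-i)}\big)^+\longrightarrow S_{m,j}:=\sum_{i\le j}w_iz_i^+ .\tag{4}$$
The sign-change counts $X_1,\dots,X_k$ of these walks are independent copies of $X$.

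**Counting crossings.** Fix the weights outside a null set, and take $\varepsilon$ small enough depending on them. If gate $m$ outputs $te_1$ with $t\le\varepsilon^2$, the ladder outputs a vector of size $O(\varepsilon^2)$. Units $2,\dots,p$ of the next gate are then inactive, so that gate outputs $F_m(t)^+e_1$.

Call a closed arc *$m$-good* if gate $m$ outputs $t(s)e_1$ on it, where $t$ has range $[t_{m,0},t_{m,p}]$ and is constant on no subarc. Take an $m$-good arc and an index $j$ with $S_{m,j-1}S_{m,j}<0$. By continuity, $t$ maps some subarc onto $[t_{m,j-1},t_{m,j}]$, with interior mapped to interior. The subarcs for different $j$ have disjoint interiors.

By (4), $F_m\circ t$ has opposite signs at the ends of this subarc. Its maximum is at least $c\,t_{m,0}$, where $c>0$ depends only on the weights. Since $S_{m,j-1}\ne0$, some ladder unit is active throughout the subarc. The slopes of $F_m$ there are nonempty subset sums of the $w_iz_i$, so they are nonzero. Hence $F_m\circ t$ is constant on no smaller arc.

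If $m<k$, the subarc contains an $(m+1)$-good arc, because $t_{m+1,p}=\varepsilon^2t_{m,0}<c\,t_{m,0}$. If $m=k$, then $g\circ\gamma$ consists there of finitely many nonconstant trigonometric polynomials. It has finitely many zeros, and at least one is a crossing. By induction, every 1-good arc contains at least $X_1\cdots X_k$ crossings.

**Proof of the lower bound in Theorem 3.1.** With $B=1/\varepsilon$ and $\varepsilon$ small, units $2,\dots,p$ of gate 1 are inactive on the whole circle. The pre-activation of the first unit has two simple zeros, and a 1-good arc lies next to each. Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\mathbb E[N]\ge2(1-2^{-p})(\mathbb EX)^k\ge(\mathbb EX)^k,$$
and (3) completes the proof. ∎

**Proof of Theorem 3.2.** Now $B=\varepsilon$. Let $s_0$ be the upward zero of the first pre-activation of gate 1. With probability $2^{1-p}$, every other row of $W^{(1)}$ has negative inner product with $\gamma(s_0)$. This event is independent of the later layers. On it, the other units are inactive on a neighborhood of $s_0$ that does not depend on $\varepsilon$, so there is a 1-good arc. Fatou's lemma gives
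$$\liminf_{\varepsilon\to0}\mathbb E[N]\ge2^{1-p}(1-2^{-p})(\mathbb EX)^k,$$
which implies (b).

For (a), fix an input on $\gamma$. Almost surely, its activation pattern equals the zero-bias pattern for all small $\varepsilon$. We check this layer by layer. If the preceding zero-bias feature vector is nonzero, the zero-bias pre-activations are nonzero and continuity applies. If it is zero, then so is the biased one by the inductive hypothesis, and nonpositive biases leave every unit inactive.

Thus $Z_L$ and $f_1$ converge almost surely. For $\varepsilon\le1$ they are dominated by a polynomial in the norms of the weight matrices, so their moments converge. Finally, for $L=\lceil5p/\log_2p\rceil$ the bound in (b) is $2^{(1/4-o(1))p}$. ∎

**Remark (i.i.d. biases).** The exponent in (1) is also attained by biases that are i.i.d. within each layer. Give each ladder $p^2$ scales in place of $p$, and let each unit choose one uniformly. Let each gate unit have bias zero with probability $1/p$, and the negative value otherwise. With probability at least $(2e)^{-k}$, every ladder uses distinct scales and every gate has exactly one zero bias. The same proof then applies.

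**Remark (typical networks).** For a centered random walk whose steps have a density and a finite third moment, the number of sign changes in $n$ steps, divided by $\sqrt n$, converges in law to a positive multiple of $|\mathcal N(0,1)|$ [2]. This applies to $S$ after its zero steps are deleted. So at fixed $L$, with $B=1/\varepsilon$ and $\varepsilon=\varepsilon(p)$ small enough, $N\ge p^{k/2}/\log p$ with probability tending to one.

**Outline of the upper bound.** We assign two sizes to the derivative of the features along $\gamma$. The angular size is the expected length traced by their direction. The radial size is the largest expected number of times their norm passes through a level. One layer converts radial size into angular size with a factor $O(\sqrt p)$. The other three transitions have factors $O(\sqrt{\log p})$.

These bounds already give growth $O((p\log p)^{1/4})$ per layer. To obtain the constant, we treat the passage from radial to angular and back as a single step. The second layer of this step can outperform a gate only near $O(\log p)$ scales of the norm. The first layer produces only $o(\sqrt p)$ of its angular length near those scales.

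## 5 Conclusion

For centered Gaussian weights and equal hidden widths, freely chosen biases let the expected number of boundary crossings grow by $(1+o(1))(4p/\pi^3)^{1/4}$ per layer, and no faster. The small counts found in [10] therefore depend on the law of the biases as well as on the randomness of the weights. Without an assumption on that law, the generator energy and the output variance do not determine the crossing rate, even approximately.

The extremal biases span far more scales than floating-point formats provide, and the crossings we construct lie on very short arcs. Theorem 3.3 limits what a bounded range of biases can do. The sharp dependence on that range remains open, as does the optimal power of $\log p$ in (1).

## References

[1] K. K. Chen, A. C. Gamst, and A. K. Walker. Knots in random neural networks. arXiv:1811.11152.

[2] K. L. Chung. Fluctuations of sums of independent random variables. *Annals of Mathematics*, 51, 1950.

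[3] S. Di Lillo, D. Marinucci, M. Salvi, and S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250.

[4] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the AMS*, 32, 1995.

[5] A. Goujon, A. Etemadi, and M. Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615.

[6] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[7] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

[8] G. Jindal, A. Pandey, H. Shukla, and C. Zisopoulos. How many zeros of a random sparse polynomial are real? *ISSAC*, 2020.

[9] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[10] J. Li. Tropical boundary complexity of deep ReLU binary classifiers. *NeurIPS*, 2026. arXiv:2612.08594.

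[11] M. Milkert, D. Hyde, and F. Laine. Compelling ReLU networks to exhibit exponentially many linear regions at initialization and during training. arXiv:2311.18022.

[12] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[13] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695.

[14] R. Özkan and C. Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014.

[15] I. Price, N. Daultry Ball, S. C. H. Lam, A. C. Jones, and J. Tanner. Deep neural network initialization with sparsity inducing activations. *ICLR*, 2024.

[16] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.

[17] O. Viro. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics (Barcelona, 2000)*, 2001.

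[18] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

## A Notation

By rescaling the biases, we assume that all hidden weights are standard Gaussian and that $g=\langle\Delta,h^{(L-1)}\rangle+\Delta_0$, with $\Delta\sim\mathcal N(0,I_p)$ and $\Delta_0$ deterministic.

Throughout, $z,z'$ are independent $\mathcal N(0,I_p)$ vectors, and $z_I$ is $z$ with the coordinates outside $I$ set to zero. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put
$$\tau=\sqrt{\log(ep)}\ge1,\qquad n_0=\lceil3\log_2p\rceil,$$
and use the standard bound $\mathbb E\|z\|_\infty^2\le C\tau^2$.

The constants $C$ are absolute. All $o(\cdot)$ terms are as $p\to\infty$, uniformly in every other parameter. In proving asymptotic statements we assume that $p$ is large.

## B One Gaussian layer

Fix $\beta\in\mathbb R^p$ and let $h=(z+\beta)^+$. Write $I=\{i:h_i>0\}$, $d=|I|$ and $x=\|h\|$. When $h\neq0$, put $\omega=h/x$. In polar coordinates, the density of $x$ on $(0,\infty)$ is
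$$G_\beta(x)=\sum_{I\ne\emptyset}\ \prod_{j\notin I}\Phi(-\beta_j)\ x^{d-1}\int\prod_{i\in I}\varphi(x\omega_i-\beta_i)\,d\omega,\tag{5}$$
where $\omega$ ranges over the positive part of the unit sphere of $\mathbb R^I$. Given $(I,\omega)$, the norm has density
$$\phi(x)\propto x^{d-1}e^{-x^2/2+\mu x},\qquad\mu=\langle\omega,\beta\rangle.\tag{6}$$
Thus $G_\beta(y)=\mathbb E[\phi(y);h\ne0]$ for $y>0$. Note also that $\langle\omega,z\rangle=x-\mu$.

**Lemma B.1.** *For every $\beta$:*

*(a) $G_\beta\le C\tau$.*

*(b) $\mathbb E\big[\sqrt{d-1}/x;\ h\ne0\big]\le C\tau$.*

*(c) $\mathbb E\big[\|z_I-\langle\omega,z\rangle\omega\|/x;\ h\ne0\big]\le C\tau^2$.*

*Proof.* (a) Write $\mu^-=\max(-\mu,0)$. Suppose first that $d\ge2$. Let $x_*$ be the mode of $\phi$, and put $w=\sqrt{d-1}/x_*$. The equation for the mode is $w=1/w-\mu/\sqrt{d-1}$, so $w\le1+\mu^-/\sqrt{d-1}$.

For $x\ge x_*$ we have $-(\log\phi)''\le1+w^2$. Hence
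$$1\ge\phi(x_*)\int_0^\infty e^{-(1+w^2)u^2/2}\,du,$$
which gives
$$\sup\phi\le1+w\le2+\sqrt2\,\mu^-/\sqrt d .$$
For $d=1$, $\phi$ is a truncated normal density. It is at most $1$ if $\mu\ge0$. If $\mu<0$, it is at most $\varphi(\mu)/\Phi(\mu)\le1+|\mu|$ by the Mills ratio bound.

In all cases $-\mu\le\langle\omega,z\rangle\le\sqrt d\,\|z\|_\infty$. Therefore $G_\beta\le2+\sqrt2\,\mathbb E\|z\|_\infty$.

(b), (c) Both integrands vanish when $d=1$. For $d\ge2$, the identity $\int_0^\infty\phi'=0$ gives
$$(d-1)\,\mathbb E[1/x\mid I,\omega]=\mathbb E[\langle\omega,z\rangle\mid I,\omega].\tag{7}$$
So the expectation in (b) equals
$$\mathbb E\big[\langle\omega,z\rangle/\sqrt{d-1};\ d\ge2\big]\le\sqrt2\,\mathbb E\|z\|_\infty.$$
The vector in (c) equals $\mu\omega-\beta_I$, which is determined by $(I,\omega)$. By (7), the expectation in (c) is at most
$$\mathbb E\big[\|z_I\|^2/(d-1);\ d\ge2\big]\le2\,\mathbb E\|z\|_\infty^2 .\qquad∎$$

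Away from a few scales, the bound in (a) improves to the value for a single unit.

**Lemma B.2.** *Suppose that $y>0$ and the moduli of the $n_0$ largest entries of $\beta$ all lie outside $[p^{-4},p^4]$. Then $G_\beta(y)\le(2\pi)^{-1/2}+o(1)$.*

*Proof.* Suppose $y>p^4$. For $0\le u\le p$, (6) gives
$$\phi(y+u)\phi(y-u)=\phi(y)^2e^{-u^2}(1-u^2/y^2)^{d-1}\ge(1-o(1))\,\phi(y)^2e^{-u^2}.$$
By the arithmetic–geometric mean inequality,
$$1\ge\int_0^p\big(\phi(y+u)+\phi(y-u)\big)\,du\ge(1-o(1))\sqrt{2\pi}\,\phi(y).$$
Averaging over $(I,\omega)$ proves this case.

Suppose $y<p^{-4}$. Each integral in (5) is at most $1$, so the terms with $d\ge2$ total at most $\sum_{d\ge2}p^dy^{d-1}=o(1)$. The remaining sum is
$$\sum_i\varphi(y-\beta_i)\prod_{j\ne i}\Phi(-\beta_j).$$
If some entry of $\beta$ exceeds $p^4$, every term has a factor at most $\varphi(p^4-1)$ or $\Phi(-p^4)$, and the sum is $o(1)$.

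Otherwise, let $n$ of the $n_0$ largest entries have modulus below $p^{-4}$. If $n=n_0$, the sum is at most $p(\frac12+p^{-4})^{n_0-1}=o(1)$. If $n<n_0$, all other entries are below $-p^4$, and the sum is at most
$$(2\pi)^{-1/2}\,n\,(\tfrac12+p^{-4})^{n-1}+p\,\varphi(p^4).$$
The claim follows from $n2^{1-n}\le1$. ∎

## C The image of a ray

A layer with bias $b$ maps a ray from the origin to the curve $h(a)=(az+b)^+$, $a>0$. Let $T(a)=\|h(a)\|$. Let $r(a)$ be the speed of $h/T$, with $r=0$ where $h=0$.

**Proposition C.1.** *For all $b,\tilde b\in\mathbb R^p$ and $y>0$:*

*(a) $\displaystyle\mathbb E\int_0^\infty r\,da\le\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt p$.*

*(b) $\displaystyle\mathbb E\int_0^\infty r\;G_{\tilde b/T}(y/T)\,da\le\frac1{\sqrt{2\pi}}\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt p$.*

*(c) If the nonzero $|b_i|$ lie within a factor $H$ of each other, then $\displaystyle\mathbb E\int_0^\infty r\,da\le C\tau^2\log(Hp)$.*

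*Proof.* **Three bounds on length.** The curve is polygonal, with derivative $z_I$. Its vertices occur at the positive values among $a_i=-b_i/z_i$, which are almost surely distinct. Each segment subtends an angle at most $\pi$, so
$$\int_0^\infty r\,da\le\pi(p+1).\tag{8}$$
Together with Lemma B.1(a), this also bounds the expectations in (a) and (b) for each small $p$.

Next, Lemma B.1(c) with $\beta=b/a$ gives
$$\mathbb E\,r(a)\le C\tau^2/a.\tag{9}$$

Finally, let $\theta_i$ be the turning angle at $a_i$. On any interval $\mathcal I$ where $h\ne0$,
$$\int_{\mathcal I}r\,da\le\pi+\sum_{a_i\in\mathcal I}\theta_i.\tag{10}$$
To see this, take an independent standard Gaussian vector $w$. By Crofton's formula [4], the expected number of zeros of $\langle w,h\rangle$ in $\mathcal I$ is $\frac1\pi\int_{\mathcal I}r$. The slope changes sign between any two zeros, and it does so at $a_i$ with probability $\theta_i/\pi$.

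**Part (c).** The event
$$\mathcal G_0=\{p^{-3}\le|z_i|\le p\text{ for all }i\}$$
fails with probability $O(p^{-2})$. Suppose the nonzero $|b_i|$ lie in $[t,Ht]$. On $\mathcal G_0$ all vertices lie in $[t/p,Htp^3]$, so the length outside this interval is at most $2\pi$. Apply (9) inside the interval and (8) off $\mathcal G_0$.

**Discarding few scales.** For (a) and (b), order the biases so that $b_1\ge\dots\ge b_p$. Let $\mathcal G$ be the event that $\mathcal G_0$ holds and $z_i>0$ for some $i\le n_0$. It also fails with probability $O(p^{-2})$.

Call an index *marked* if it is at most $n_0$ or is a perfect cube. Let $\mathcal E$ be the union of the windows $[p^{-8}t,p^8t]$, where $t$ ranges over

- the numbers $|b_i|$ with $i$ marked,
- the moduli of the $n_0$ largest entries of $\tilde b$, and
- the number $y$.

Windows with $t=0$ are omitted. The set $\mathcal E$ is deterministic and consists of $O(p^{1/3})$ windows.

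By (9), the expected length in $\mathcal E$ is $O(\tau^2p^{1/3}\log p)$. By (8), the complement of $\mathcal G$ contributes $O(1/p)$. On $\mathcal G$, the range $a<p^{-8}|b_1|$ has length at most $1$. Indeed, if $b_1<0$ then $h=0$ there, and if $b_1>0$ then $T\ge b_1/2$ and $\|h'\|\le p^{3/2}$.

These contributions remain $o(\sqrt p)$ after multiplication by the bound $C\tau$ of Lemma B.1(a). It therefore suffices to work on $\mathcal G$ and on
$$\mathcal D=\{a>p^8|b_1|\}\setminus\mathcal E.$$

**Active units on $\mathcal D$.** For $a\in\mathcal D$, every bias is below $p^{-8}a$. We use the following observation.

> $(*)$ If $a\in\mathcal D$, $i$ is marked and $b_i\ge-pa$, then for every $j\le i$ the number $az_j+b_j$ has the sign of $z_j$ and modulus at least $p^{-4}a$.

Indeed, $a\notin\mathcal E$ forces $|b_i|<p^{-8}a$. Since $b_i\le b_j\le b_1$, the same bound holds for $|b_j|$, whereas $|az_j|\ge p^{-3}a$.

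**Part (a).** Consider a vertex $a_i\in\mathcal D$ with $i\ge2$ and $h(a_i)\ne0$. Since $-a_iz_i=b_i<p^{-8}a_i$ and $|z_i|\ge p^{-3}$, we have $z_i>0$. Also $b_i\ge-pa_i$.

Let $i'$ be the largest cube less than $i$. Then $b_{i'}\ge b_i$, so by $(*)$ every $j\le i'$ with $z_j>0$ is active near $a_i$. Hence
$$\theta_i\le\arctan\big(z_i^+/Y_{i'}\big),$$
where the right side is read as $\pi/2$ if $Y_{i'}=0$. Since $i'/i\to1$, (2) bounds the expected sum of these angles by
$$\sum_{i=2}^p\Big(\vartheta_{i'}+\frac\pi2\,2^{-i'}\Big)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt p .$$
The set $\{h=0\}$ is an interval, so $\mathcal D\cap\{h\ne0\}$ has $O(p^{1/3})$ components. Summing (10) over them proves (a).

**Part (b).** Let $a\in\mathcal D$ with $h(a)\ne0$. An active index $i$ satisfies $b_i>-pa$. If $i\le n_0$, then $(*)$ gives $h_i(a)\ge p^{-4}a$. If $i>n_0$, apply $(*)$ to the index $n_0$ and use a unit $j\le n_0$ with $z_j>0$. In both cases
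$$p^{-4}a\le T(a)\le\sqrt p\,(p+1)\,a\le p^4a .$$
Since $a\notin\mathcal E$, Lemma B.2 applies to $\tilde b/T$ and $y/T$. Thus $G_{\tilde b/T}(y/T)\le(2\pi)^{-1/2}+o(1)$, and (b) follows from (a). ∎

## D Recursion in depth

### D.1 Angular and radial size

Write $h^{(l)}(s)$ for the features at $\gamma(s)$. A *field at layer $l$* is a measurable vector function $\xi(s)$ that is determined by layers $1,\dots,l$ and vanishes where $h^{(l)}=0$. Where $h^{(l)}\ne0$, put
$$a=\|h^{(l)}\|,\qquad u=\langle\xi,h^{(l)}\rangle/a,\qquad v=\|\xi-u\,h^{(l)}/a\|.$$
Integrals over $s$ are restricted to $\{a>0\}$. Define the angular size by $\mathsf A(\xi)=\mathbb E\int(v/a)\,ds$. Define the radial size $\mathsf R(\xi)$ as the least constant such that
$$\mathbb E\int\psi(a)\,|u|\,ds\le\mathsf R(\xi)\int_0^\infty\psi\qquad\text{for all Borel }\psi\ge0.\tag{11}$$
Both sizes are subadditive in $\xi$. A field is *radial* if $v=0$ and *transverse* if $u=0$.

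Let $J_l=D^{(l)}W^{(l)}$, where $D^{(l)}$ is the diagonal matrix of activation indicators. It maps fields at layer $l-1$ to fields at layer $l$. Moreover $h^{(l)\prime}=J_lh^{(l-1)\prime}$ for almost every $s$.

Let $\lambda$ denote the bound in Proposition C.1(a), or the one in C.1(c) under the hypothesis of Theorem 3.3.

**Lemma D.1.** *For every field $\xi$ at layer $l-1$,*
$$\mathsf A(J_l\xi)\le C\tau\,\mathsf A(\xi)+\lambda\,\mathsf R(\xi),\qquad\mathsf R(J_l\xi)\le C\tau\,\mathsf A(\xi)+2\,\mathsf R(\xi).\tag{12}$$
*If $\xi$ is radial and layers $l$ and $l+1$ are hidden, then*
$$\mathsf R(J_{l+1}J_l\xi)\le\kappa\,\mathsf R(\xi),\qquad\kappa=(1+o(1))\sqrt{4p/\pi^3}.\tag{13}$$

*Proof.* Condition on layers $1,\dots,l-1$, and fix $s$ with $a>0$. The pair $(W^{(l)}h^{(l-1)},W^{(l)}\xi)$ is distributed as $(az,uz+vz')$. In the notation of Appendix C with $b=b^{(l)}$, the new feature vector is $h(a)$ and the new field is $u\,h'(a)+v\,z'_I$. Mark the quantities at layer $l$ with a hat.

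Given $z$, the component of $z'_I$ orthogonal to $h(a)$ has expected norm at most $\sqrt{d-1}$. By Lemma B.1(b),
$$\mathbb E[\hat v/\hat a]\le|u|\,\mathbb E\,r(a)+C\tau\,v/a .$$
Integrate over $s$ and the lower layers, and apply (11) with $\psi(a)=\mathbb E\,r(a)$. This proves the first inequality in (12).

Next, $\hat u=uT'(a)+v\langle\omega,z'\rangle$, where $\langle\omega,z'\rangle$ is standard normal given $z$. Also $\hat a=T(a)$ has density $a^{-1}G_{b/a}(y/a)$ at $y>0$. For $\psi\ge0$ with $\psi(0)=0$, we obtain
$$\mathbb E\big[\psi(\hat a)|\hat u|\big]\le|u|\,\mathbb E\big[\psi(T(a))|T'(a)|\big]+\sqrt{\frac2\pi}\,\frac va\int_0^\infty\psi(y)\,G_{b/a}(y/a)\,dy.\tag{14}$$
The function $T$ is the distance from $az+b$ to the negative orthant, so it is convex. It has at most two monotone pieces, and hence $\int\psi(T)|T'|\,da\le2\int\psi$. By (11), the first term of (14) integrates to at most $2\mathsf R(\xi)\int\psi$. By Lemma B.1(a), the second integrates to at most $C\tau\mathsf A(\xi)\int\psi$. This proves (12).

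For (13), apply (14) at layer $l+1$ to the field $J_l\xi$, and write $\tilde b=b^{(l+1)}$. The first term integrates to at most $2\mathsf R(J_l\xi)\int\psi\le4\mathsf R(\xi)\int\psi$. Since $\xi$ is radial, $\hat v/\hat a=|u|\,r(a)$. The second term therefore integrates to
$$\sqrt{\frac2\pi}\int_0^\infty\psi(y)\ \mathbb E\int|u|\ \mathbb E_z\Big[r(a)\,G_{\tilde b/T(a)}\big(y/T(a)\big)\Big]\,ds\,dy .$$
For each $y$, apply (11) and Proposition C.1(b). This gives (13) with
$$\kappa=4+\sqrt{\frac2\pi}\cdot\frac1{\sqrt{2\pi}}\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt p=(1+o(1))\sqrt{4p/\pi^3}.\qquad∎$$

### D.2 The output layer

**Lemma D.2.** *With $\xi=h^{(L-1)\prime}$, we have $\mathbb E[N]\le\mathsf A(\xi)/\pi+\mathsf R(\xi)/2$.*

*Proof.* Given the hidden layers, $(g,g')$ is distributed as $(a\zeta+\Delta_0,\,u\zeta+v\zeta')$, with $\zeta,\zeta'$ independent standard normals. Almost everywhere on $\{a=0\}$ we have $g'=0$. For $\psi\ge0$ on $\mathbb R$ and $a>0$,
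$$\mathbb E\big[\psi(g)|g'|\big]\le|u|\,\mathbb E\big[|\zeta|\,\psi(a\zeta+\Delta_0)\big]+\frac v{\pi a}\int_{\mathbb R}\psi .$$
The expectation on the right integrates over $a\in(0,\infty)$ to $\frac12\int_{\mathbb R}\psi$. By (11),
$$\mathbb E\int\psi(g)|g'|\,ds\le\Big(\frac{\mathsf A(\xi)}\pi+\frac{\mathsf R(\xi)}2\Big)\int_{\mathbb R}\psi .$$
Take $\psi=(2\epsilon)^{-1}\mathbf 1_{[-\epsilon,\epsilon]}$, and choose disjoint neighborhoods of the crossings. For small $\epsilon$, each neighborhood contributes at least $1$ to the integral on the left. Fatou's lemma completes the proof. ∎

### D.3 Proof of Theorem 3.3

The input field $\gamma'$ is transverse, with $\mathsf A(\gamma')=2\pi$ and $\mathsf R(\gamma')=0$. By (12) and Proposition C.1(c), each hidden layer multiplies $\mathsf A+\mathsf R$ by at most $C\log^2(Hp)$. Lemma D.2 gives the result. ∎

### D.4 Proof of the upper bound in Theorem 3.1

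To use (13), we let each radial component pass through two layers before splitting it again. Set $U_0=0$ and $V_0=\gamma'$. For $1\le l\le L-1$, let $U_l$ and $V_l$ be the radial and transverse parts of
$$J_lJ_{l-1}U_{l-2}+J_lV_{l-1},$$
where the first term is absent for $l=1$. By induction,
$$h^{(l)\prime}=U_l+V_l+J_lU_{l-1}.\tag{15}$$

Put $\nu_l=\mathsf R(U_l)$ and $\alpha_l=\mathsf A(V_l)$, with $\nu_{-1}=\nu_0=0$ and $\alpha_0=2\pi$. Lemma D.1 and the bound $\lambda+2\le C\kappa$ give
$$\nu_l\le\kappa\,\nu_{l-2}+C\tau\,\alpha_{l-1},\qquad\alpha_l\le C\tau\kappa\,\nu_{l-2}+C\tau\,\alpha_{l-1}.$$
Fix the constant $C$ in these inequalities, and define
$$\Theta_l=\nu_l+\frac{\alpha_l}{\tau^2},\qquad\kappa'=\kappa\Big(1+\frac C\tau\Big),\qquad Q=2C\tau^3,\qquad K=\kappa'\Big(1+\frac1\tau\Big)+2\tau Q^2 .$$
Then $\Theta_l\le\kappa'\nu_{l-2}+Q\Theta_{l-1}$. Moreover $\Theta_1=O(\tau)$, and $\Theta_2\le Q\Theta_1$ because $\nu_0=0$. Induction on $j\ge0$ gives
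$$\Theta_{2j+1}\le\Theta_1K^j,\qquad\Theta_{2j+2}\le2\tau Q\,\Theta_1K^j .$$
The first inductive step uses $\kappa'+2\tau Q^2\le K$. The second uses
$$\frac{\kappa'}K+\frac1{2\tau}\le\frac{\tau}{\tau+1}+\frac1{2\tau}\le1.$$
Hence $\Theta_l=O\big(\tau^5K^{\lfloor(l-1)/2\rfloor}\big)$ for $l\ge1$, with an absolute implied constant.

Finally, Lemma D.2, (15) and (12) give
$$\mathbb E[N]\le\alpha_{L-1}+\nu_{L-1}+(\lambda+2)\,\nu_{L-2}\le\tau^2\Theta_{L-1}+O(K)\,\Theta_{L-2}=O(\tau^7K^k).$$
Since $\tau\to\infty$ and $\tau^7=o(\sqrt p)$, we have $K=(1+o(1))\sqrt{4p/\pi^3}$. Also $\tau^7=O(\log^4p)$. None of these bounds depends on the biases, which proves (1). ∎
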